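# Optimal accuracy of k-step estimators of location under unimodal densities

Claude

*Autonomous unpublished manuscript*

**Abstract:** A location parameter in a bounded interval is estimated under a known unimodal density. A $k$-step estimator makes $k$ successive evaluations of sums of arbitrary, adaptively chosen scores, kept to a limited number of digits. We prove a finite-sample lower bound for the error of all such estimators. When the number of digits is polylogarithmic, the bound is attained up to logarithmic factors in the sample size, for every bounded unimodal density and for those with a power-type pole. If the squared Hellinger distance of a shift by $t$ is of order $t^\gamma$, the best $k$-step rate is $n^{-(1-\rho^k)/\gamma}$ up to logarithms, with $\rho=1-\max(\gamma,1)/2$. For $\gamma<2$, the optimal rate $n^{-1/\gamma}$ then takes $(1+o(1))\log\log n/\log(1/\rho)$ steps.

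**Résumé :** Pour une densité unimodale connue et un paramètre de position borné, nous minorons l'erreur de tout estimateur calculé en $k$ étapes à partir de sommes de précision limitée. Avec un nombre polylogarithmique de chiffres, et sous une condition faible au mode, cette borne est atteinte à des facteurs logarithmiques près dans la taille de l'échantillon.

**Keywords:** k-step estimator, information inequality, non-regular model, Pitman estimator

**Mots-clés :** estimateur à k pas, inégalité d'information, modèle non régulier, estimateur de Pitman

**AMS subject classifications:** 62F10, 62F12, 62B10

## 1. Introduction

Let the observations follow the location model

$$Y_i=\theta+U_i,\qquad i=1,\dots,n, \tag{1.1}$$

where the errors are i.i.d. with a known density $f$. We assume throughout that $f$ is unimodal, that is, all sets $\{f>u\}$ are intervals. A subscript denotes a shift, $f_t=f(\cdot-t)$, and $\mathcal H(t)=\|\sqrt{f_t}-\sqrt f\|_2$. If

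$$\mathcal H^2(t)\asymp t^\gamma\quad\text{as }t\downarrow0,\qquad 0<\gamma\le2, \tag{1.2}$$

the best rate of estimation is $n^{-1/\gamma}$. In the classical cases it is the rate of the Pitman estimator (see [10]). Finite Fisher information gives $\gamma=2$. The uniform, exponential and Pareto densities have $\gamma=1$. For gamma and Weibull densities with shape below 2, $\gamma$ is the shape. The cusp $\exp(-|x|^\alpha)$, $0<\alpha<1/2$, has $\gamma=1+2\alpha$.

An estimator that is hard to compute is commonly replaced by a few Newton–Raphson steps from a simple one. In regular models one step is asymptotically enough (Le Cam [16], Bickel [2]). Jurečková [12] proved that truncated steps preserve the tail behavior of the initial estimator. She conjectured that, in general, the initial estimator governs the finite-sample properties and the target estimator governs the asymptotic ones. She also recalled from [13] that, for scores with jumps, $k$ steps approach the target only at the rate $n^{-1+2^{-k-1}}$. Her targets are asymptotically linear, so this is a second-order effect.

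When $\gamma<2$, the optimal estimator converges faster than $n^{-1/2}$, and a remainder of this kind can dominate its error. We therefore ask how well $\theta$ can be estimated in $k$ steps if the scores are chosen as well as possible.

Section 2 gives an information inequality for $k$-step estimators, valid for every unimodal $f$ and every $n$. Section 3 shows that it is sharp up to logarithmic factors in $n$, under a weak condition at the mode and when polylogarithmically many digits are kept. In this setting we obtain the rates and the number of steps announced in the abstract. In particular, for bounded $f$ with $\gamma=1$, the best rate of estimation in $k$ steps from the sample median is $n^{-1+2^{-k-1}}$ up to logarithms, whatever the scores. We also construct a continuous unimodal density for which, along a sequence of sample sizes, repeated steps give essentially no improvement on $n^{-1/2}$, although the rate $n^{-9/10}$ is attainable.

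The closest earlier work is of three kinds. Finite-sample location estimation without regularity was studied in [9], through a smoothed Fisher information, and in [7], through the Hellinger modulus. Neither paper gives lower bounds in terms of steps. Multi-round versions of regression quantiles were constructed in [6], and about $\log\log n$ passes are needed to compute a sample median with small memory [4, 8]. Those lower bounds concern reproducing a statistic, whereas ours concern the rate at which the parameter can be estimated. Finally, statistical query bounds [15] allow an adversary to perturb each average. Our sums are exact, and all steps use the same sample. We know of no earlier lower bound for $k$-step estimation in non-regular models.

We write $L=\log n$. The letters $c,C$ denote positive constants which may change from line to line.

## 2. Lower bound for k-step estimators

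**Definition 2.1.** Let $G_0,\dots,G_k$ be finite abelian groups. Let $S_0$ be a statistic with values in a finite set $\mathcal S$, such that every event $\{S_0=v\}$ has the form $\{\sum_i\psi_{0,v}(Y_i)\in E_v\}$ with $\psi_{0,v}:\mathbb R\to G_0$. For $j=1,\dots,k$ let

$$S_j=\sum_{i=1}^n\psi_j(Y_i;S_0,\dots,S_{j-1})\in G_j .$$

The scores are arbitrary measurable functions and may depend on $n$ and $f$. A *$k$-step estimator* is any function of the *record* $(S_0,\dots,S_k)$. It has *size* $s$ if $s\ge\log n$ and $|\mathcal S||G_0|\cdots|G_k|\le e^s$. It starts *from scratch* if $S_0$ is constant.

A real score bounded by $n^r$ and rounded to multiples of $n^{-r}$ can be summed without loss in a cyclic group of order $n^{O(1)}$. It thus adds $O(L)$ to the size, and several such sums can be formed in one step. The definition covers the Newton–Raphson steps of [12] computed to this precision, including estimated slopes and truncation. It also covers any nonlinear update based on such sums.

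The *rounded median* is the order statistic of rank $\lceil n/2\rceil$, clipped to $[-n,n]$ and rounded down to a multiple of $n^{-r}$, with $r\ge1$ fixed. It is a permitted $S_0$, because each of its level sets is determined by two counts.

**Remark 2.1.** Some limit on the digits is necessary, since one sum of unlimited precision can encode the sample to any accuracy. Our bounds concern methods based on sums of scores. They do not apply, for instance, to the use of the sample extremes as the final estimator.

We now define the quantity that measures the gain from one step. Let $f^*$ be the nonincreasing rearrangement of $f$ on $(0,\infty)$. Then $Q(t)=\int_0^tf^*$ is the largest probability of an interval of length $t$. The difference $f_t-f$ changes sign once, so

$$\|f_t-f\|_1=2Q(t). \tag{2.1}$$

Fix $\Delta_0>0$ with $f^*(\Delta_0)>0$, and take $[0,\Delta_0]$ as the parameter interval. For $0<\Delta\le\Delta_0$, cut $f$ at the level $\lambda=f^*(\Delta)$ into a base and a peak:

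$$f^\flat=\min(f,\lambda),\qquad f^\sharp=(f-\lambda)_+ .$$

There is an interval $(b-\Delta,b)$ on which $f\ge\lambda$ and outside whose closure $f\le\lambda$. For $0<h\le\Delta$ put

$$H=\big\|(f^\flat_\Delta)^{1/2}-(f^\flat)^{1/2}\big\|_2,\qquad V=\|f^\sharp_h-f^\sharp\|_1=2\int_0^h(f^*-\lambda),$$

$$K(h,\Delta)=\frac{h^2H^2}{\Delta^2}+\frac{V^2}{\lambda\Delta}. \tag{2.2}$$

The function $K$ is continuous and nondecreasing in $h$, and it vanishes as $h\downarrow0$. Since $V$ is concave in $h$, we have $K(h/2,\Delta)\ge K(h,\Delta)/4$. Also $2\lambda\Delta=\|f^\flat_\Delta-f^\flat\|_1\le2H$ and $\lambda\Delta\le1$, so

$$Q(h)=\lambda h+V/2\le2\sqrt{K(h,\Delta)}. \tag{2.3}$$

Given $N>0$ and $0<\delta_0\le\Delta_0$, define $\delta_j=\delta_j(N)$ by

$$\delta_j=\max\{h\le\delta_{j-1}:\ NK(h,\delta_{j-1})\le1\}. \tag{2.4}$$

**Theorem 2.1.** *Let $f$ be unimodal and let $T$ be a $k$-step estimator of size $s$, $k\ge1$. Suppose that the laws of $S_0$ under any two parameters at most $\delta_0$ apart are within total variation distance $\varepsilon_0$. Then, for every $x>0$,*

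$$\frac1{\Delta_0}\int_0^{\Delta_0}P_\theta\big(|T-\theta|\le x\,\delta_k(ns^{18})\big)\,d\theta\le8x+\varepsilon_0+\frac{Ck}{s^2},$$

*where $C$ is an absolute constant. From scratch, one may take $\delta_0=\Delta_0$ and $\varepsilon_0=0$.*

The proof uses three lemmas, in which all constants are absolute. The first bounds many nearly constant characters at once. It rests on entropy increments of a random walk, as in [14], and is similar in spirit to the entropy proof of Chang's inequality [11]. We write $\chi\Psi$ for $\chi\circ\Psi$.

**Lemma 2.1.** *Let $(\Omega,\mu)$ be a finite measure space, $G$ a finite abelian group and $\Psi:\Omega\to G$ measurable. To each character $\chi$ of $G$ attach a measurable set $\Omega_\chi$ with $\int_{\Omega_\chi}|1-\chi\Psi|^2d\mu\le\eta$, where $\eta>0$. If these sets are totally ordered by inclusion, then*

$$\int\max_\chi\big(|1-\chi\Psi|^2\,1_{\Omega_\chi}\big)\,d\mu\le11\,\eta\log|G| .$$

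*Proof.* List the characters $\chi_1,\chi_2,\dots$ so that their sets increase. Partition the set where the maximum is positive into sets $B_i\subset\Omega_{\chi_i}$ on which $\chi_i$ attains it. Put $e_i=\eta^{-1}\int_{B_i}|1-\chi_i\Psi|^2d\mu\le1$.

Take a Poisson process of intensity $\mu/\eta$. Let $X_i$ be the sum of $\Psi$ over its points in $B_i$, and let $\Sigma_i=X_1+\dots+X_i$. The $X_i$ are independent, and

$$|E\chi(X_l)|^2=\exp\Big(-\eta^{-1}\int_{B_l}|1-\chi\Psi|^2d\mu\Big).$$

Hence $\operatorname{Var}\chi_i(X_i)=1-\exp(-e_i)\ge e_i/2$. Since $B_l\subset\Omega_{\chi_i}$ for $l<i$, we also have $|E\chi_i(\Sigma_{i-1})|^2\ge1/e$.

The mutual information of $X_i$ and $\Sigma_i$ is the entropy increment $\operatorname{Ent}\Sigma_i-\operatorname{Ent}\Sigma_{i-1}$. By Pinsker's inequality,

$$\frac{e_i}{2e}\le E\big|E[\chi_i(\Sigma_i)\mid X_i]-E\chi_i(\Sigma_i)\big|^2\le2(\operatorname{Ent}\Sigma_i-\operatorname{Ent}\Sigma_{i-1}).$$

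Summation gives $\sum_ie_i\le4e\log|G|$. □

The second lemma says that, for most $\theta$, no nearly constant character is sensitive to a small shift.

**Lemma 2.2.** *Let $0<h\le\Delta/2$, $0<\kappa\le\eta$ and $\Psi:\mathbb R\to G$. Let $B$ be the set of $\theta$ for which some character satisfies both*

$$\int|1-\chi\Psi|^2\min(f_\theta,f_{\theta+h})\le\eta\quad\text{and}\quad\int|1-\chi\Psi|\,|f_\theta-f_{\theta+h}|>\kappa . \tag{2.5}$$

*Then $B$ occupies at most a fraction $C\kappa^{-1}\big(\eta K(h,\Delta)\log|G|\big)^{1/2}$ of any interval of length $\Delta/2$.*

*Proof.* After translating $\Psi$, it suffices to bound the measure of $B\cap[0,\Delta-h]$. One of the half-lines $y>b$ and $y<b$ contributes more than $\kappa/2$ to the second integral in (2.5). The reflection $y\mapsto\Delta-y$, $\theta\mapsto\Delta-h-\theta$, $f\mapsto f(-\,\cdot)$ exchanges the two cases, so we treat $y>b$.

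Define the nonincreasing function

$$g(x)=\lambda\quad(x\le b),\qquad g(x)=f(x)\quad(x>b), \tag{2.6}$$

and let $\nu=-dg$. For $y>b$ and $0\le t\le\Delta$ we have $f^\flat_t(y)=g(y-t)$. For $\phi\ge0$ and $0\le t_1\le t_2\le\Delta$, Fubini's theorem gives

$$\int_b^\infty\phi(y)\big(g(y-t_2)-g(y-t_1)\big)dy=\int_{t_1}^{t_2}\!\!\int\phi(x+t)\,\nu(dx)\,dt. \tag{2.7}$$

Put

$$\mathcal E_t(\chi)=\int_b^\infty|1-\chi\Psi(y)|^2g(y-t)\,dy,$$

which is continuous and nondecreasing in $t$. Put also

$$D_t(y)=\max\{|1-\chi\Psi(y)|:\mathcal E_t(\chi)\le2\eta\},\qquad v(t)=\int D_t(x+t)\,\nu(dx).$$

Where $g(y-\Delta)>g(y)$, let $w(y)=g(y-\Delta)/(g(y-\Delta)-g(y))$. By monotonicity,

$$w(y)\big(g(y-t)-g(y)\big)\le g(y-t),\qquad0\le t\le\Delta .$$

This inequality and (2.7) allow us to apply Lemma 2.1, with $2\eta$ in place of $\eta$. We use the measure $w(x+t)\,dt\,\nu(dx)$ on $[0,\Delta]\times\mathbb R$, the map $\Psi(x+t)$, and the nested sets $\{(t,x):\mathcal E_t(\chi)\le2\eta\}$. The result is

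$$\iint D_t(x+t)^2\,w(x+t)\,dt\,\nu(dx)\le C\eta\log|G| .$$

By (2.7) again,

$$\iint\frac{dt\,\nu(dx)}{w(x+t)}=\int_b^\infty\frac{(g(y-\Delta)-g(y))^2}{g(y-\Delta)}\,dy\le4H^2 .$$

Next, $g(y-t)=\lambda$ for $b<y<b+t$. So Lemma 2.1 also applies to the measure $\lambda\,dt$ on $[0,\Delta]$, the map $\Psi(b+t)$, and the sets $\{t:\mathcal E_t(\chi)\le2\eta\}$. The Cauchy–Schwarz inequality now yields

$$\int_0^\Delta v\le CH\sqrt{\eta\log|G|},\qquad\int_0^\Delta D_t(b+t)\,dt\le C\sqrt{(\Delta/\lambda)\,\eta\log|G|}. \tag{2.8}$$

Define

$$M(\theta)=\int_\theta^{\theta+h}v(t)\,dt+\int_0^\Delta D_t(b+t)\,|f^\sharp_\theta-f^\sharp_{\theta+h}|(b+t)\,dt .$$

By (2.8),

$$\int_0^{\Delta-h}M\le C\big(hH+V\sqrt{\Delta/\lambda}\big)\sqrt{\eta\log|G|}\le C\Delta\sqrt{\eta K(h,\Delta)\log|G|}. \tag{2.9}$$

Suppose that $M(\theta)<\kappa/2$ and that $\chi$ satisfies the first condition in (2.5). For $y>b$ we have $g(y-\theta)\le\min(f_\theta,f_{\theta+h})(y)$, so $\mathcal E_\theta(\chi)\le\eta$. Let $t$ be the largest point of $[\theta,\theta+h]$ with $\mathcal E_t(\chi)\le2\eta$. By (2.7),

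$$\mathcal E_t(\chi)\le\eta+2\int_\theta^tv<2\eta,$$

and continuity forces $t=\theta+h$. Therefore $|1-\chi\Psi|\le D_u$ for all $u\le\theta+h$. Both shifted peaks vanish beyond $b+\theta+h$. Using (2.7) for the base, we see that $y>b$ contributes at most $M(\theta)<\kappa/2$ to the second integral in (2.5). Markov's inequality and (2.9) complete the proof. □

The third lemma deals with the adaptive reuse of the sample. It is a form of the polynomial method of [17].

**Lemma 2.3.** *Let $s\ge1$ and $|G|\le e^s$. Suppose $\mathbb R^n$ is partitioned into at most $e^s$ events $\{\sum_i\Psi_\tau(Y_i)\in E_\tau\}$, with $\Psi_\tau:\mathbb R\to G$. Let $p_\tau(t)$ be their probabilities when the $Y_i$ are i.i.d. with law $(1-t)P+tR$, where $P$ and $R$ are probability measures. Let $0<t_0\le1/2$. Call $\tau$ good if, for each character $\chi$, the numbers $\hat P=\int\chi\Psi_\tau\,dP$ and $\hat R=\int\chi\Psi_\tau\,dR$ satisfy*

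$$|\hat P|\le1-6s/n\qquad\text{or}\qquad nt_0|\hat R-\hat P|\le1. \tag{2.10}$$

*Then, for $0\le t\le t_0$,*

$$\sum_{\tau\ \mathrm{good}}|p_\tau(t)-p_\tau(0)|\le Cs^4t/t_0+2e^{-s}.$$

*Proof.* Fourier expansion of the indicator of $E_\tau$ gives

$$p_\tau(t)=\sum_\chi c_\chi\big(\hat P+t(\hat R-\hat P)\big)^n,\qquad|c_\chi|\le1 .$$

Let $\tau$ be good and $t\le t_0$. In the first case of (2.10), the $n$th power has modulus at most $e^{-3s}$. In the second case, the $j$th term of its binomial expansion has modulus at most $1/j!$. Truncation at degree $d=\lceil6s\rceil$ then costs at most $2^{1-d}\le e^{-3s}$. So there is a real polynomial $\tilde p_\tau$ of degree at most $d$ within $e^{-2s}$ of $p_\tau$ on $[0,t_0]$.

On this interval, Markov's inequality for polynomials gives $\|\tilde p_\tau'\|_\infty\le2d^2\|\tilde p_\tau\|_\infty/t_0$. In particular $|\tilde p_\tau|$ is at least half its maximum on a subinterval of length $t_0/(4d^2)$. Consequently

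$$\|\tilde p_\tau'\|_\infty\le16d^4t_0^{-2}\int_0^{t_0}|\tilde p_\tau| .$$

Sum over the good $\tau$ and use $\sum_\tau p_\tau(t)=1$. □

*Proof of Theorem 2.1.* We may assume $s\ge10$, since otherwise the claim is trivial for large $C$. Let $\delta_j=\delta_j(ns^{18})$, and let $\Pi^j_\theta$ be the law of $(S_0,\dots,S_j)$. Put

$$\bar\varepsilon_j=\sup_{0\le h\le\delta_j/2}\frac1{\Delta_0}\int_0^{\Delta_0}d_{TV}(\Pi^j_\theta,\Pi^j_{\theta+h})\,d\theta ,$$

so that $\bar\varepsilon_0\le\varepsilon_0$.

Suppose that each value $z$ of $(S_0,\dots,S_j)$ is assigned a set $B_z$ which occupies at most a fraction $\beta$ of every interval of length $\delta_j/2$. We claim that

$$\frac1{\Delta_0}\int_0^{\Delta_0}\Pi^j_\theta\{z:\theta\in B_z\}\,d\theta\le\bar\varepsilon_j+2\beta. \tag{2.11}$$

To see this, replace $\Pi^j_\theta$ by $\Pi^j_{\theta+u}$, at a cost of at most $\bar\varepsilon_j$, and average over $u\in[0,\delta_j/2]$. Substitute $t=\theta+u\in[0,2\Delta_0]$. For fixed $t$ and $z$, the proportion of $u$ with $t-u\in B_z$ is at most $\beta$. This proves (2.11).

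Now fix $j\ge1$ and $0<h\le\delta_j/2$. Put $\Delta=\delta_{j-1}$, so that $K(h,\Delta)\le1/(ns^{18})$. A value $z$ of $(S_0,\dots,S_{j-1})$ determines all the scores up to step $j$. They form one map $\Psi_z$ into $G=G_0\times\dots\times G_j$. Every record $\tau$ extending $z$ by one step corresponds to an event $\{\sum_i\Psi_z(Y_i)\in E_\tau\}$.

Let $B_z$ be the set in Lemma 2.2 for the map $\Psi'_z=(\Psi_z,1)$ into $G\times\mathbb Z_n$, with

$$\eta=20s/n,\qquad\kappa=1/(2ns^6).$$

Since $\log(n|G|)\le2s$, this set occupies at most a fraction $Cs^{-2}$ of every interval of length $\Delta/2$.

Put $q=Q(h)$. By (2.3), $q\le2s^{-9}$. Let $P$ have density $\min(f_\theta,f_{\theta+h})/(1-q)$. By (2.1), each of $f_\theta$ and $f_{\theta+h}$ is the density of a mixture $(1-q)P+qR$, in which $qR$ has density at most $|f_\theta-f_{\theta+h}|$.

We check (2.10), with $t_0=s^6q\le1/2$, when $\theta\notin B_z$. If $|\hat P|>1-6s/n$, there is an $n$th root of unity $\zeta$ with

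$$|1-\zeta\hat P|\le(6s+\pi)/n\le\eta/2 .$$

Now $\zeta\,\chi\Psi_z=\chi'\Psi'_z$ for a character $\chi'$ of $G\times\mathbb Z_n$, and

$$\int|1-\chi'\Psi'_z|^2dP=2\operatorname{Re}(1-\zeta\hat P)\le\eta .$$

Since $\theta\notin B_z$, it follows that $q|1-\zeta\hat R|\le\kappa$. Thus

$$nt_0|\hat R-\hat P|\le ns^6(\kappa+q\eta/2)\le\tfrac12+20s^{-2}\le1 .$$

Apply Lemma 2.3 with $t=q$ to both mixtures. Total variation is the sum of the positive parts of the differences of probabilities, so

$$d_{TV}(\Pi^j_\theta,\Pi^j_{\theta+h})\le\Pi^{j-1}_\theta\{z:\theta\in B_z\}+Cs^{-2}.$$

By (2.11), $\bar\varepsilon_j\le\bar\varepsilon_{j-1}+Cs^{-2}$. Hence $\bar\varepsilon_k\le\varepsilon_0+Cks^{-2}$. Finally, apply (2.11) with $j=k$, $B_z=[T(z)-x\delta_k,T(z)+x\delta_k]$ and $\beta=4x$. □

**Remark 2.2.** For a fixed log-concave $f$ we have $f^*(0+)-f^*(\Delta)=O(\Delta)$. Therefore $V=O(h\Delta)$ and $|H-\mathcal H(\Delta)|=O(\Delta^{3/2})$, while $\mathcal H(\Delta)\ge H\ge c\Delta$. The recursion (2.4) becomes

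$$\delta_j\asymp\min\Big\{\delta_{j-1},\ \big(NI(\delta_{j-1})\big)^{-1/2}\Big\},\qquad I(\Delta)=\mathcal H^2(\Delta)/\Delta^2 .$$

This is an iterated Cramér–Rao bound. Each step can use only the Fisher information visible at the resolution reached by the previous step.

## 3. Attainability of the bound

For the converse we need a condition at the mode: for some $A\ge1$,

$$Q(t)\le A\,t\,f^*(t),\qquad0<t\le\Delta_0. \tag{3.1}$$

It holds for every bounded $f$, and whenever $f^*(t)\asymp t^{\gamma-1}$ with $0<\gamma<1$. Since $Q'=f^*$ almost everywhere, it implies $Q(t)\le(t/\Delta_0)^{1/A}$. A *window* of length $\Delta$ is a closed interval of that length whose left end is a multiple of $\Delta/2$.

**Theorem 3.1.** *Let $f$ be unimodal and satisfy (3.1). Suppose that $S_0$ names a window $W_0$ of length $\delta_0\le\Delta_0$; from scratch, take $W_0=[0,\Delta_0]$. For $n\ge n_0(A)$ and $k\le n$ there is a $k$-step estimator $T\in W_0$, each step of which adds at most $C(A)L^3$ to the size, such that for all $\theta$*

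$$P_\theta\big(\theta\in W_0,\ |T-\theta|>\delta_k(n/L^4)\big)\le1/n .$$

In the next lemma and in the proof of the theorem, constants depend only on $A$.

**Lemma 3.1.** *Assume (3.1), and let $n$ be large and $\Delta\le\Delta_0$. There are at most $CL^2$ functions $\varphi$ with $|\varphi|\le2$, and numbers $\sigma_\varphi$ with $E_t\varphi^2\le\sigma_\varphi^2$ for $0\le t\le\Delta$, having the following property. If $0\le t<t'\le\Delta$ and $K=K(t'-t,\Delta)\ge L^4/(4n)$, then one of the functions satisfies*

$$|E_{t'}\varphi-E_t\varphi|\ge cL^{-1}\big(\sigma_\varphi\sqrt K+K\big). \tag{3.2}$$

*Proof.* Write $h=t'-t$ and $K=\alpha^2+\beta^2$, where $\alpha=hH/\Delta$ and $\beta=V/\sqrt{\lambda\Delta}$.

*Scores for the base.* With $g$ as in (2.6), put $g_j=g(b+j\Delta)$ and $d_j=g_j-g_{j+1}$. Let $I_j=(b+j\Delta,\,b+(j+2)\Delta)$. With the convention $0/0=0$, define

$$J=\sum_{j\ge0}\frac{d_j^2}{g_{j-1}},\qquad\varphi=\sum_{j\ge0}\frac{d_j}{g_{j-1}}1_{I_j}.$$

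Each point lies in at most two of the $I_j$, and $P_t(I_j)\le2A\Delta g_{j-1}$. So $0\le\varphi\le2$, and we may take $\sigma_\varphi^2=4A\Delta J$. Moreover,

$$\int_{I_j}(f^\flat_{t'}-f^\flat_t)=\int_t^{t'}\big[g(b+j\Delta-u)-g(b+(j+2)\Delta-u)\big]du\ge hd_j .$$

On the supports of the shifted peaks, $\varphi\le d_0/\lambda\le\sqrt{J/\lambda}$. Therefore

$$E_{t'}\varphi-E_t\varphi\ge hJ-V\sqrt{J/\lambda}=\sqrt{\Delta J}\,\Big(\frac h\Delta\sqrt{\Delta J}-\beta\Big). \tag{3.3}$$

We compare $J$ with $H$. The half-line $y>b$ contributes to $H^2$ at most

$$\Delta\sum_{j\ge0}(\sqrt{g_{j-1}}-\sqrt{g_{j+1}})^2\le4\Delta\sum_{j\ge0}d_j^2/g_j .$$

Call $j$ regular if $g_j\ge g_{j-1}/2$. The index $0$ is regular, and the regular terms of the last sum total at most $2J$. A maximal run of irregular indices after a regular index $i$ contributes at most $\sum g_j\le g_i\le4d_i^2/g_i$. Thus $\sum d_j^2/g_j\le10J$.

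Construct the reflected score for $y<b$ as well. One of the two scores has $\Delta J\ge H^2/80$. If $\beta\le\alpha/20$, then (3.3) gives (3.2) for this score, because $H\ge\alpha\ge c\sqrt K$.

*Scores for the peak.* Suppose now that $\beta>\alpha/20$. Since $V\le2A\lambda\Delta$, we have

$$V\ge c\sqrt{\lambda\Delta K}\qquad\text{and}\qquad V\ge cK\ge cL^4/n. \tag{3.4}$$

The interval $I=(b-\Delta,b+\Delta)$ carries all the shifted peaks, and $P_t(I)\le2A\lambda\Delta$. We have $\int_I|f_t-f_{t'}|\ge V$, and $f_t-f_{t'}$ changes sign once. So the two probabilities of some subinterval of $I$ differ by at least $V/2$.

Let $m=\lceil A\log_2n\rceil+1$, so that $Q(2^{1-m}\Delta)\le1/n$. Our subinterval is a union of at most $2m+2$ dyadic cells of $I$ of depth at most $m$, and of two pieces of probability at most $1/n$ each. By (3.4), the two probabilities of some cell differ by at least $cV/L$.

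We detect this cell by random signs, as in [5]. At each depth draw $2m+3$ independent functions which vanish off $I$ and take independent random signs on the cells. For a fixed pair of parameters, each such function has, with probability at least $1/2$, a difference of means at least as large in modulus as the largest cell difference at that depth. By a union bound, the signs can be fixed so that at each depth one function does this for each pair from $2^{-m}\Delta\{0,\dots,2^m\}$.

By (2.1), moving $t$ and $t'$ to this grid changes all the differences by $O(1/n)$. Hence some function satisfies $|E_{t'}\varphi-E_t\varphi|\ge cV/L$. With $\sigma_\varphi^2=2A\lambda\Delta$, inequality (3.2) follows from (3.4). □

*Proof of Theorem 3.1.* Let $\delta_j=\delta_j(n/L^4)$. Before step $j$ we have a window $[u,u+\Delta]$ with $\Delta=\delta_{j-1}$. If $\delta_j=\Delta$, keep it.

Otherwise, for each function of Lemma 3.1, compute the average $\bar\varphi$ of the values $\varphi(Y_i-u)$, rounded to multiples of $1/n$. These $O(L^2)$ sums add $O(L^3)$ to the size. Retain the points $u+t$, $0\le t\le\Delta$, for which

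$$|\bar\varphi-E_t\varphi|\le\sigma_\varphi L^{3/4}n^{-1/2}+L^2/n\quad\text{for all }\varphi. \tag{3.5}$$

For $h\ge\delta_j/2$ we have $K(h,\Delta)\ge L^4/(4n)$. The right side of (3.2) is then at least $c(\sigma_\varphi Ln^{-1/2}+L^3/n)$, which for large $n$ exceeds twice the tolerance in (3.5). So the retained set has diameter at most $\delta_j/2$. Choose a window of length $\delta_j$ containing it.

For a fixed window containing $\theta$, Bernstein's inequality shows that $\theta$ is discarded with probability at most $CL^2\exp(-cL^{3/2})$. At most three windows of each length contain $\theta$. Thus, outside an event of probability $1/n$, $\theta\in W_0$ implies that $\theta$ lies in every later window. Let $T$ be the midpoint of the last window, projected onto $W_0$. □

**Remark 3.1.** The proof does not use the finiteness of the range of $S_0$. For unrestricted $\theta$, the unclipped median can name $W_0$, and $T$ then differs from the median by a bounded amount. By the argument of [12, Theorem 3.2], and under the conditions on the error distribution assumed there, $T$ keeps the tail behavior of the median.

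### 3.1. Rates of convergence and the number of steps

Under (1.2), the answer depends only on $\gamma$, whether the singularity is a jump, an edge, a cusp or a pole. Put

$$\rho=1-\tfrac12\max(\gamma,1),\qquad a_{n,k}=n^{-(1-\rho^k)/\gamma}.$$

From now on, constants may depend on $f$ and $\Delta_0$.

**Theorem 3.2.** *Let $f$ be unimodal and satisfy (1.2), and let $1\le k=k_n\le L$.*

*(i) For each $r\ge1$ there is $C$ such that all $k$-step estimators from scratch of size $L^r$ satisfy*

$$\int_0^{\Delta_0}P_\theta\big(|T-\theta|\le L^{-C}a_{n,k}\big)\,d\theta\to0 .$$

*(ii) There are $C$ and $k$-step estimators from scratch, of size $O(kL^3)$, with*

$$\sup_{0\le\theta\le\Delta_0}P_\theta\big(|T-\theta|>L^{C}a_{n,k}\big)\to0 .$$

*(iii) If $f$ is bounded and $\gamma<2$, both statements hold for estimators starting from the rounded median, with $a_{n,k+1}$ in place of $a_{n,k}$.*

*Proof.* Let $\bar\gamma=\min(\gamma,1)$ and $\ell(t)=\log(e\Delta_0/t)$. We first prove (3.1) together with

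$$c\,(h/\Delta)^{2\bar\gamma}\Delta^\gamma\le K(h,\Delta)\le C\ell(h)^4(h/\Delta)^{2\bar\gamma}\Delta^\gamma. \tag{3.6}$$

Put $\phi(t)=\sqrt{f^*(t)}-\sqrt\lambda$ on $(0,\Delta)$. In the decomposition $\sqrt f=\sqrt{f^\flat}+(\sqrt f-\sqrt\lambda)_+$, both terms are 1-Lipschitz functions of $\sqrt f$. The second term and its shift by $\Delta$ have essentially disjoint supports. Hence

$$\max\big(H,\sqrt2\|\phi\|_2\big)\le\mathcal H(\Delta)\le H+\sqrt2\|\phi\|_2. \tag{3.7}$$

In particular, the first term of (2.2) is at most $Ch^2\Delta^{\gamma-2}$, and

$$\sqrt{f^*(\Delta/2)}-\sqrt{f^*(\Delta)}\le C\Delta^{(\gamma-1)/2}. \tag{3.8}$$

*The case $\gamma<1$.* Summing (3.8) over dyadic scales gives $f^*(t)\le Ct^{\gamma-1}$. By (2.1), $2Q(t)\ge\mathcal H^2(t)$, so $Q(t)\asymp t^\gamma$. The inequality $Q(Mt)\le Q(t)+Mtf^*(t)$, with $M$ a large constant, then gives $f^*(t)\asymp t^{\gamma-1}$. This proves (3.1).

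Further, $V=2(Q(h)-\lambda h)\asymp h^\gamma$ for $h\le c\Delta$, and by monotonicity for all $h\le\Delta$. The second term of (2.2) is thus of order $h^{2\gamma}\Delta^{-\gamma}$, and it dominates the first. This is (3.6).

*The case $\gamma\ge1$.* Summing (3.8) gives

$$\phi(t)\le C\Delta^{(\gamma-1)/2}\log(e\Delta/t). \tag{3.9}$$

Since $\lambda\ge f^*(\Delta_0)>0$, integration yields (3.1). Taking $\Delta=\Delta_0$ in (3.9) gives $f^*(t)\le C\ell(t)^2$. Therefore $V\le Ch\Delta^{(\gamma-1)/2}\ell(h)^2$, which proves the upper bound in (3.6).

The lower bound is immediate if $H\ge\mathcal H(\Delta)/2$. Otherwise $\int\phi^2\ge c\Delta^\gamma$ by (3.7). Together with (3.9), this gives

$$\int\phi\ge\Big(\int\phi^2\Big)^2\Big/\int\phi^3\ge c\Delta^{(\gamma+1)/2}.$$

Since $\phi$ is nonincreasing and $f^*-\lambda\ge2\sqrt\lambda\,\phi$, we have $V\ge4\sqrt\lambda\,(h/\Delta)\int\phi$. The lower bound in (3.6) follows.

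*Solving the recursion.* Let $N$ be within a power of $L$ of $n$. Put $m_j=N\delta_j^\gamma$, and suppose $m_0\ge1$. For $m=Nh^\gamma$ and $\Delta=\delta_{j-1}$,

$$N(h/\Delta)^{2\bar\gamma}\Delta^\gamma=\big(m/m_{j-1}^\rho\big)^{1/(1-\rho)}.$$

Also $\ell(h)\le CL$ whenever $m\ge L^{-10}$. For large $n$, and as long as $m_{j-1}\ge L^{-10}$, (3.6) therefore gives

$$\min\big(m_{j-1},L^{-5}m_{j-1}^\rho\big)\le m_j\le Cm_{j-1}^\rho .$$

Since $\rho\le1/2$, induction shows that, uniformly in $j$,

$$L^{-10}m_0^{\rho^j}\le m_j\le Cm_0^{\rho^j}. \tag{3.10}$$

For $\delta_0=\Delta_0$, this says that $\delta_k(N)$ equals $a_{n,k}$ up to a power of $L$. Statement (i) follows from Theorem 2.1 with $x=1/L$, and (ii) follows from Theorem 3.1.

*Starting from the median.* If $f$ is bounded, then $\gamma\ge1$ by (2.1). The density of the median is a shift of $b_n(F)f$, where $F$ is the distribution function of $f$ and $b_n$ is a unimodal beta density bounded by $C\sqrt n$. This product has total variation at most $C\sqrt n$. So Theorem 2.1 applies with $\delta_0=1/(L\sqrt n)$ and $\varepsilon_0=C/L$.

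Conversely, $f$ is bounded away from zero near $F^{-1}(1/2)$. Hence the rounded median, minus $F^{-1}(1/2)$, names a window of length $\delta_0=L/\sqrt n$ that contains $\theta$ with probability tending to one. In both cases $m_0$ equals $n^\rho$ up to a power of $L$, and (3.10) proves (iii). □

**Corollary 3.1.** *Let $f$ be unimodal and satisfy (1.2) with $\gamma<2$. Put*

$$k_n^*=\frac{\log\log n-\log\log\log n}{\log(1/\rho)} .$$

*Among estimators from scratch of polylogarithmic size, the rate $O_p(n^{-1/\gamma})$ is attained uniformly on $[0,\Delta_0]$ in $\lceil k_n^*\rceil+1$ steps. It is not attained uniformly in $k_n$ steps if $k_n^*-k_n\to\infty$.*

*Proof.* If $k_n^*-k_n\to\infty$, then $n^{\rho^{k_n}}$ exceeds every power of $L$, and Theorem 3.2(i) applies.

After $\lceil k_n^*\rceil$ steps, Theorem 3.2(ii) locates $\theta$ within $L^Cn^{-1/\gamma}$. With probability tending to one, the point $t$ of the grid $n^{-1/\gamma}\mathbb Z$ nearest to $\theta$ is then among polylogarithmically many known candidates. In the last step we compare all pairs of candidates by robust tests, following [3] and [1].

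For a pair $u,u'$, average the score

$$\varphi=\frac{\sqrt{f_{u'}}-\sqrt{f_u}}{\sqrt{f_{u'}}+\sqrt{f_u}},$$

rounded to multiples of $n^{-2}$. The winner is the point under which the mean of $\varphi$ is nearer to this average, with ties broken arbitrarily. The two means differ by $d^2$, where $d=\mathcal H(u'-u)$.

Take $u=t$ and $u'=t+jn^{-1/\gamma}$, so that $d^2\ge c|j|^\gamma/n$. Put $\epsilon=\mathcal H(\theta-t)\le Cn^{-1/2}$. Since $|\varphi|\le1$ and $\|\varphi\sqrt{f_t}\|_2\le d$,

$$|E_\theta\varphi-E_t\varphi|\le2d\epsilon+\epsilon^2,\qquad E_\theta\varphi^2\le(d+\epsilon)^2 .$$

If $|j|\ge M$ with $M$ large, then $\epsilon\le d/10$. By Bernstein's inequality, $t$ loses with probability at most $\exp(-c|j|^\gamma)$.

Choose the candidate for which the largest distance to a candidate beating it is least. If $t$ wins all comparisons with $|j|\ge M$, the chosen point is within $Mn^{-1/\gamma}$ of $t$. It remains to note that $\sum_{|j|\ge M}\exp(-c|j|^\gamma)\to0$ as $M\to\infty$. □

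### 3.2. A density for which further steps do not help

Without (1.2), the recursion (2.4) can stop far from the best attainable accuracy.

**Corollary 3.2.** *There are a bounded, continuous, symmetric unimodal density and a sequence of sample sizes along which the following holds for $\theta$ uniform on $[0,1]$. Some estimator has error $O_p(n^{-9/10})$. Every estimator from scratch of size $s\le n^{1/100}$, with any number of steps, has error exceeding $n^{-1/2}s^{-9}L^{-2}$ with probability tending to one.*

*Proof.* Let $n_1=2$ and $n_{l+1}=\lceil e^{n_l}\rceil$. Put $w_0=1$ and $w_l=n_l^{-9/10}$, and take

$$f(x)=c\sum_{l\ge0}2^{-l}\big(1-|x|/w_l\big)_+^2,\qquad\Delta_0=1 .$$

Let $n=n_l$ and $w=w_l$. The interval of length $2w$ centered at $\theta$ has probability larger by at least $c2^{-l}w$ than any such interval centered more than $2w$ away. The counts in these intervals deviate from their means by $O_p(\sqrt{nwL})$, uniformly in the center. This is $o_p(2^{-l}nw)$. So the center of an interval with the largest count has error $O_p(w)$.

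The terms of $f$ with index below $l$ sum to a function whose square root is $CL$-Lipschitz. The other terms are supported in $[-w,w]$ and have mass $O(w)$. For $\Delta>2w$ it follows that $H\le CL\Delta$ and $V\le CLh\Delta+Cw$. Hence

$$K(h,\Delta)\le CL^2h^2+Cw^2/\Delta .$$

Let $N=ns^{18}\le n^{1.18}$ and $h_*=c/(L\sqrt N)$ with $c$ small. For large $n$ we have $h_*\ge n^{-0.6}$, so $Nw^2/h_*\le n^{-0.02}$. Thus $NK(h_*,\Delta)\le1$ for all $\Delta\in[h_*,1]$, and $\delta_j(N)\ge h_*$ for every $j$.

Steps with a trivial group can be deleted, so we may assume $k\le2s$. Theorem 2.1, with $x$ of order $1/L$, completes the proof. □
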